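# How many derivatives do guaranteed inner-approximations of quantified reachability problems need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods for quantified reachability see a function through finitely many enclosures, with some slack, of its values and derivatives. We ask whether derivatives up to a fixed order, enclosed on arbitrarily fine subdivisions, can certify almost all of the reachable set in any number of variables. For smooth functions and formulas ending with an existential block, this holds in exactly two cases: purely existential problems and scalar $\forall\exists$ problems. In every other case, each order fails to certify a single point of some problem on which a higher order succeeds. For scalar $\exists\forall\exists$ problems, explicit polynomials separate every order from the next, although values alone suffice for generic scalar problems. With at least three outputs, every positive even order is separated from the preceding one on an open set of $\forall\exists$ problems.

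## 1 Introduction

When controls and disturbances act in turn, the states that a system can be made to reach are described by a formula with alternating quantifiers, for instance
$$\{z\mid \exists x,\ \forall w,\ \exists y,\ z=f(x,w,y)\}.$$
Here $x$ is fixed in advance, $w$ is a disturbance and $y$ is a correction. Goubault and Putot [1] compute guaranteed inner and outer-approximations of such sets. They need only enclosures of $f$ and of its Jacobian, so $f$ may be the flow of a differential equation. They propose quadrature, preconditioning and higher-order methods as ways to improve precision.

One might expect higher derivatives to affect only the speed of convergence, since subdivision already determines $f$ to any accuracy. We show that under quantifier alternation they also determine what can be certified at all.

### 1.1 Problem statement

Let $f:[-1,1]^p\to\mathbb R^m$ be smooth, that is, $C^\infty$. Its arguments are split into nonempty blocks carrying alternating quantifiers, the last of which is $\exists$. We call the word $Q_1\cdots Q_n$ the *pattern* of the problem. As in [1], the reachable set is
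$$R(f)=\{z\in\mathbb R^m\mid Q_1\mathbf x_1,\ \dots,\ Q_n\mathbf x_n,\ z=f(\mathbf x_1,\dots,\mathbf x_n)\}.$$

An *observation of order $r$* is a finite list of statements $\partial^\alpha f_i(B)\subseteq J$, where $|\alpha|\le r$, $B$ is a closed sub-box, possibly a point, and $J$ is an open interval. It *certifies* $z$ if $z\in R(\tilde f)$ for every smooth $\tilde f$ that satisfies it.

Let $\|f\|_r$ be the largest absolute value of a partial derivative of order at most $r$ of a component of $f$. With $\tilde f$ ranging over smooth maps, put
$$R^r(f)=\bigcup_{\varepsilon>0}\ \bigcap_{\|\tilde f-f\|_r<\varepsilon}R(\tilde f).$$
The condition $z\in R^r(f)$ is open in $(f,z)$, and $R^0(f)\subseteq R^1(f)\subseteq\dots\subseteq R(f)$.

**Proposition 1.** *A point belongs to $R^r(f)$ if and only if it is certified by some observation of order $r$ that $f$ satisfies.*

*Proof.* The maps satisfying an observation form an open set for $\|\cdot\|_r$. Conversely, by uniform continuity, tight enclosures on a fine grid force $\|\tilde f-f\|_r<\varepsilon$. ∎

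We say that order $r$ *suffices* for a pattern and an output dimension $m$ if $R(f)\setminus R^r(f)$ has measure zero for all such smooth problems, whatever the sizes of the blocks. Our question is when some finite order suffices.

**Remark 1.** Open intervals model the slack left by outward rounding or validated integration. Any sound method that reads $f$ only through such enclosures, up to order $r$, returns a subset of $R^r(f)$. This holds whatever subdivisions, preconditioners and running time it uses. Symbolic methods and exact enclosures are outside this model.

**Remark 2.** We count the highest derivative enclosed. The mean-value method of [1], called order 0 there, has order 1 here. Taylor models of degree $k$ with a Lagrange remainder have order $k+1$.

*Running example.*

**Example 1 (Uncertain gain).** The system $\dot z=wy$, $z(0)=x$, reaches $f_1=x+wy$ at time 1. Under $\exists x\,\forall w\,\exists y$ we have $R(f_1)=[-1,1]$.

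Values alone certify nothing. They cannot exclude that, for $w$ near 0, the correction $y$ has no effect while $w$ has a small one.

First derivatives certify the whole interior. If $\|\tilde f-f_1\|_1$ is small, then $\tilde f(x,w,1)$ increases with $w$ and $\tilde f(x,w,-1)$ decreases. The level $c(x)$ at which the two curves cross lies between them for every $w$, so it is reachable. The function $c$ is continuous and close to the identity, hence $R^1(f_1)=(-1,1)$.

### 1.2 Related work

*Set-based methods.* The mean-value approximations of [1] are applied to quantified constraint satisfaction in [2]. Higher-order inner-approximations for the pattern $\forall\exists$ are developed in [3]. These works give sufficient conditions for reachability, whereas we bound what any method of a given order can establish.

*Robust decision procedures.* Numerical methods are complete for robust quantified inequalities [4], for formulas weakened by a tolerance [5], and for a robust fragment of hybrid systems reachability [6]. Exact equalities require topology. The closest work to ours is that of Franek, Ratschan and Zgliczynski [7]. For $\forall\exists$ formulas with no more existential variables than equations, they show that a degree test succeeds whenever truth persists under uniformly small perturbations. Franek and Krčál [8] relate general existential systems to the extension problem for maps into spheres. This notion of robustness corresponds to our $R^0$.

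*Removal of zeros.* Simon and Titus [9] and Anker [10] remove isolated zeros of index zero from vector fields, with estimates on derivatives. Coffman and Lebl [11] treat unequal dimensions and study the regularity of the removal. We need maps with a fixed number of outputs whose zeros can be removed up to a prescribed order, but not at some higher order.

*Tools.* Our use of Helly's theorem with divided differences follows the theory of polynomial selections of Wąsowicz [12]. The smoothing in Appendix D is in the spirit of Nuij [13]. The example of Section 3.3 is modelled on James's filtration of a loop space [14] and its relation to real polynomials without common roots [15]. We prove directly what we need from these ideas.

### 1.3 Contributions

We show that a finite order suffices exactly for the pattern $\exists$, and for the pattern $\forall\exists$ when $m=1$ (Corollary 1). The positive cases are elementary. The main work consists of three separations, in each of which the number of variables grows with the order.

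- For $m=1$ and the pattern $\exists\forall\exists$, polynomials separate every order $r\ge1$ from order $r-1$ (Theorem 1).
- For $m\ge2$ and the pattern $\forall\exists$, every order is separated from some higher order by a smooth problem (Theorem 2).
- For $m\ge3$ and the pattern $\forall\exists$, every even order $r\ge2$ is separated from order $r-1$ on an open set of problems (Theorem 3).

The last result shows that a genericity assumption cannot remove the difficulty for $m\ge3$. For $m=1$ it does, whatever the pattern (Proposition 2).

## 2 Certification in the case of scalar-valued functions

We first collect the cases in which values are enough, then extend Example 1 to all orders.

### 2.1 When order zero suffices

**Proposition 2.** *The set $R(f)\setminus R^0(f)$ has measure zero in each of the following cases:*

1. *the pattern is $\exists$, and $m$ is arbitrary;*
2. *the pattern is $\forall\exists$ and $m=1$;*
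3. *$m=1$, the pattern and block sizes are fixed arbitrarily, and $f$ belongs to a certain dense $G_\delta$ subset of $C^\infty([-1,1]^p)$.*

The proof is in Appendix A.

### 2.2 A strict hierarchy with three blocks

**Theorem 1.** *For $r\ge1$, consider*
$$f_r(x,w,y)=x_0+x_1w+\dots+x_{r-1}w^{r-1}+y\,w^r$$
*under the quantifiers $\exists x\in[-1,1]^r$, $\forall w\in[-1,1]$, $\exists y\in[-1,1]$. Then*
$$R^{r-1}(f_r)=\emptyset,\qquad R^r(f_r)=(-1,1),\qquad R(f_r)=[-1,1].$$

The crossing level of Example 1 is replaced by a polynomial of degree less than $r$, lying between two curves whose $r$-th derivatives have opposite signs. A fixed point argument handles the dependence of the curves on $x$. Details are in Appendix B.

**Example 2 (Uncertain gain, continued).** For $f_2=x_0+x_1w+yw^2$, enclosures of the function and its Jacobian, with any positive slack, certify no point on any subdivision. Enclosures of second derivatives certify every compact subinterval of $(-1,1)$.

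## 3 Certification in the case of vector-valued functions

With several outputs, one alternation is enough for a separation. The universal player can move any target onto a value at which the remaining equations are singular.

### 3.1 From zeros to reachable sets

Call a smooth map $g:[-1,1]^N\to\mathbb R^m$ *$r$-stable* if every smooth map close enough to it in $\|\cdot\|_r$ has a zero. Otherwise call it *$r$-removable*. Call it *$(r,K)$-removable* if every smooth map that is close enough to it in $\|\cdot\|_K$, and has the same derivatives of order less than $K$ at the origin, is $r$-removable.

**Lemma 1.** *Let $g$ be $r'$-stable and let $K\ge1$. For suitable $\delta,\lambda_0\in(0,1)$, the function*
$$f(\lambda,w,x)=\lambda\Big(g(x)+\delta\sum_{|\alpha|<K}w_\alpha\frac{x^\alpha}{\alpha!}\Big),$$
*under $\forall\lambda\in[\lambda_0,1]$, $\forall w_\alpha\in[-1,1]^m$, $\exists x$, satisfies $0\in R^{r'}(f)$. Moreover:*

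1. *if $g$ is $r$-removable, then $R^r(f)=\emptyset$;*
2. *if $g$ is $(r,K)$-removable, then $R^r(f')=\emptyset$ for every smooth $f'$ close enough to $f$ in $\|\cdot\|_K$.*

An affine change of variable brings the range of $\lambda$ back to $[-1,1]$.

**Lemma 2.** *For $r',K\ge1$, each of the properties $r'$-stable, $r$-removable and $(r,K)$-removable passes from $g$ to the map $(x,u)\mapsto(g(x),u)$, where $u\in[-1,1]$.*

Both lemmas are proved in Appendix C. From now on, $\beta:\mathbb R\to[0,1]$ is a fixed smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$, and $|\cdot|$ is the Euclidean norm.

### 3.2 Two outputs

Let $N\ge16$ be a power of two and $P(x)=x_1\cdots x_N$. Let $\Sigma\subset\{\pm1\}^N$ consist of the rows of the Sylvester–Hadamard matrix and their negatives. We use three properties:

- $\Sigma=-\Sigma$, and $P=1$ on $\Sigma$;
- distinct elements of $\Sigma$ differ in at least $N/2$ coordinates;
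- for $i\ne j$, the product $s_is_j$ takes both signs as $s$ ranges over $\Sigma$.

Let $\mathcal E$ be the set of vectors in $\{0,\pm1\}^N$ with exactly one zero coordinate. For $c\in\mathcal E$, put $\ell(c)=-1$ if there is an $s\in\Sigma$ for which exactly one product $s_ic_i$ is negative. Put $\ell(c)=1$ otherwise. Define
$$g=(P,b),\qquad b(x)=\sum_{c\in\mathcal E}\ell(c)\,\beta\big(16\,|x-c/2|\big).\tag{1}$$
The bumps in this sum have disjoint supports.

**Proposition 3.** *If $r\ge1$ and $N\ge2r+14$, the map (1) is $r$-removable and $N$-stable.*

To remove the zeros, one must deform $\{P=0\}$ so that the parts carrying positive and negative bumps become disconnected. This can be done around each $s\in\Sigma$. The different deformations conflict only where $P$ vanishes to order greater than $r$, and there $P$ can be flattened cheaply. At order $N$, rescaling would produce a polynomial deformation, and the conflicts rule this out. The proof is in Appendix D.

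**Theorem 2.** *For every $m\ge2$ and $r\ge0$, there are a smooth $\forall\exists$ problem $f$ with $m$ outputs and an integer $r'>r$ such that $R^r(f)=\emptyset$ and $R^{r'}(f)$ is a neighbourhood of 0.*

*Proof.* We may assume $r\ge1$. Apply Lemma 2 to the map of Proposition 3 until it has $m$ outputs. Then apply Lemma 1 with $K=1$ and $r'=N$. ∎

**Corollary 1.** *Some finite order suffices if and only if the pattern is $\exists$, or the pattern is $\forall\exists$ and $m=1$. In these cases order 0 suffices. In all other cases, for each $r$ there is a problem with $R^r(f)=\emptyset\ne R^{r'}(f)$ for some $r'>r$.*

*Proof.* Prepending blocks on which $f$ does not depend leaves every $R^r(f)$ unchanged. Indeed, each slice of a small perturbation is a small perturbation, and a perturbation may ignore the new variables. The claim follows from Proposition 2 and Theorems 1 and 2, since a nonempty $R^{r'}(f)$ has positive measure. ∎

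### 3.3 Three outputs: open sets of problems

To obtain a separation that persists when the problem changes, we use a polynomial map with an isolated zero.

Let $r\ge2$ be even and $n=r+1$. Fix rational numbers
$$-1<s_0<y_1<s_1<\dots<y_n<s_n<1.$$
For $t\in[-1,1]^n$ and $y\in[-1,1]$, put $\rho=|t|^2/n$ and
$$h(t,y)=\sum_{j=1}^n\frac{t_j^2}{|t|^2}\prod_{\substack{0\le k\le n\\ k\ne j-1,\,j}}(y-\rho s_k),\qquad W(t,y)=\prod_{j=1}^n(\rho y_j-y+\mathrm i\,t_j).\tag{2}$$
The denominator cancels, so $h$ is a polynomial, monic of degree $r$ in $y$. The map $g=(h,W)$ takes values in $\mathbb R\times\mathbb C=\mathbb R^3$.

**Proposition 4.** *The map $g=(h,W)$ is $r$-stable, and it is $(r-1,K)$-removable for some $K\ge r$.*

The zero of $g$ can be removed continuously. However, any removal forces the first component to vanish more than $r$ times on some line $t=\text{const}$. This is impossible when its $r$-th derivative in $y$ is positive. The proof is in Appendix E.

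**Theorem 3.** *For every $m\ge3$ and every even $r\ge2$, there are a polynomial $\forall\exists$ problem $f$ with $m$ outputs, an integer $K$ and an $\varepsilon>0$ such that every smooth $f'$ with $\|f'-f\|_K<\varepsilon$ satisfies*
$$R^{r-1}(f')=\emptyset,\qquad 0\in R^r(f').$$

*Proof.* Combine Proposition 4, Lemma 2 and Lemma 1. The condition $0\in R^r(f')$ is open for $\|\cdot\|_K$ because $K\ge r$. ∎

## 4 Conclusion

For existential problems and scalar $\forall\exists$ problems, subdivision can replace derivatives, up to a set of measure zero. For all other patterns and output dimensions, no bound on the order works for all numbers of variables. With three or more outputs, this remains true for generic $\forall\exists$ problems.

We have not settled the generic case with two outputs, where our example is smooth but not analytic. Nor have we determined how the necessary order grows with the number of variables.

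## A Proof of Proposition 2

We have $z\in R(f)$ exactly when the alternating maximum (for $\forall$) and minimum (for $\exists$) of $|f-z|$ is zero. This condition is closed in $(f,z)$. In particular, $R(f)$ is compact.

*Case 1.* By Sard's theorem, almost every $z$ is a regular value of $f$ on every open face of the box, including its interior. If such a $z$ is attained, then $f$ maps some embedded $m$-disc homeomorphically onto a ball centred at $z$. By Brouwer's theorem, every uniformly close map attains $z$.

*Case 2.* Put $a=\max_w\min_xf$ and $b=\min_w\max_xf$. The intermediate value theorem gives $R(f)=[a,b]$, which is empty if $a>b$. Both endpoints are continuous for $\|\cdot\|_0$, so $R^0(f)=(a,b)$.

*Case 3.* The condition $z\in R(f)\setminus R^0(f)$ is closed in $(f,z)$. By Fatou's lemma, the measure of this set is upper semicontinuous in $f$. It therefore vanishes on a $G_\delta$, which we must show to be dense.

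Write $f(x,y)$, where $y$ is the last block. Choose distinct points $y_0,\dots,y_k$ with $k>\dim x$. The map
$$x\mapsto\big(f(x,y_i)-f(x,y_0)\big)_{1\le i\le k}$$
has an image of measure zero, so it misses arbitrarily small vectors $v$. Subtract from $f$ a small polynomial in $y$ taking the values $0,v_1,\dots,v_k$ at these points. We may thus assume that no $f(x,\cdot)$ is constant.

By compactness, the mean $\bar f(x)$ of $f(x,\cdot)$ is at distance at least some $d>0$ from both ends of the range of $f(x,\cdot)$. Put $f_\lambda=\bar f+\lambda(f-\bar f)$. If $0<\lambda<\lambda'$ and $\|\tilde f-f_{\lambda'}\|_0<(\lambda'-\lambda)d$, then the range of $\tilde f(x,\cdot)$ contains that of $f_\lambda(x,\cdot)$ for every $x$. Hence $R(f_\lambda)\subseteq R^0(f_{\lambda'})$.

The sets $R(f_\lambda)\setminus R^0(f_\lambda)$ are therefore pairwise disjoint. All but countably many have measure zero, and we choose such a $\lambda$ close to 1. ∎

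## B Proof of Theorem 1

Write $p_x(w)=\sum_{j<r}x_jw^j$. The choice $w=0$ forces $z=x_0$. The choices $x=(z,0,\dots,0)$ and $y=0$ reach $z$. Thus $R(f_r)=[-1,1]$.

*Order $r-1$.* Put
$$\tilde f=f_r-y\,w^r\beta(w/\delta)+\delta w^r.$$
Then $\|\tilde f-f_r\|_{r-1}=O(\delta)$. For $|w|\le\delta$ we have $\tilde f=p_x(w)+\delta w^r$, which is independent of $y$ and not constant in $w$. Hence $R(\tilde f)=\emptyset$, and so $R^{r-1}(f_r)=\emptyset$.

*Order $r$.* Let $\tilde f=f_r+e$ with $\|e\|_r\le\eta$, where $0<\eta<1$. We show that every $z$ with $|z|\le1-\eta$ lies in $R(\tilde f)$, provided $\eta$ is small in terms of $r$.

Put $A_x^\pm(w)=\pm w^r+e(x,w,\pm1)$. The $r$-th derivative of $A_x^+$ is positive and that of $A_x^-$ is negative. Let $F(x)$ be the set of $\xi\in\mathbb R^r$ such that, for every $w\in[-1,1]$,
$$z-p_\xi(w)\in\operatorname{conv}\{A_x^-(w),A_x^+(w)\}.\tag{3}$$
Each $w$ imposes a closed convex condition on $\xi$, and any $r$ distinct values of $w$ confine $\xi$ to a compact set.

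Take $r+1$ distinct values of $w$. The $r$-th divided differences of $A_x^+$ and $A_x^-$ at these points have opposite signs. Some convex combination of the two functions therefore has divided difference zero, so it agrees at these points with a polynomial of degree less than $r$. Thus any $r+1$ of the conditions (3) are compatible. By Helly's theorem, $F(x)\ne\emptyset$.

Let $\xi\in F(x)$. Then $|z-p_\xi(w)|\le|w|^r+\eta$, which at $w=0$ gives $|\xi_0|\le1$. With $\delta=\eta^{1/r}$, the polynomial $u\mapsto z-p_\xi(\delta u)$ is bounded by $2\delta^r$ on $[-1,1]$. By equivalence of norms, $|\xi_j|\le C_r\delta^{r-j}\le C_r\delta$ for $1\le j<r$. For small $\eta$, we get $F(x)\subseteq[-1,1]^r$.

The map $F$ has a closed graph and nonempty convex values, so Kakutani's theorem gives an $x\in F(x)$. For this $x$ and every $w$, the value $z$ lies between $\tilde f(x,w,-1)$ and $\tilde f(x,w,1)$. It is therefore attained at some $y$.

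This proves $(-1,1)\subseteq R^r(f_r)$. Equality holds because $R^r(f_r)$ is open. ∎

## C Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose that every smooth map within $\varepsilon$ of $g$ in $\|\cdot\|_{r'}$ has a zero. Choose $\delta$ so that the polynomial added to $g$ has $\|\cdot\|_{r'}$-norm less than $\varepsilon/2$ for all $w$. Choose $\lambda_0$ with $\lambda_0\|g\|_0\le\delta/4$.

If $\|\tilde f-f\|_{r'}<\lambda_0\varepsilon/2$, then each map $\tilde f(\lambda,w,\cdot)/\lambda$ is within $\varepsilon$ of $g$. Hence $0\in R^{r'}(f)$.

Now let $f'=f+e$ with $\|e\|_K\le\delta/4$, and let $z\in R(f')$. Taking $\lambda=\lambda_0$ and $w=0$ shows that the coordinates of $z$ are at most $\delta/2$ in absolute value. By Brouwer's theorem, there is a $w$ in its box such that
$$\delta w_\alpha=z\,\mathbf 1_{\alpha=0}-\partial_x^\alpha e(1,w,0)\qquad(|\alpha|<K).$$

Put $g'=f'(1,w,\cdot)-z$. The derivatives of $g'-g$ of order less than $K$ vanish at 0, and those of order $K$ are bounded by $\|e\|_K$. Hence $\|g'-g\|_K\le C\|e\|_K$, with $C$ independent of $z$.

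In case 1, take $e=0$, so that $g'=g$. In case 2, take $e$ small. Either way, $g'+d$ has no zero for some $d(x)$ with $\|d\|_r$ arbitrarily small. Then $z\notin R(f'+d)$, so $z\notin R^r(f')$. ∎

*Lemma 2.* Consider a perturbation $(g(x)+e(x,u),\,u+e'(x,u))$ with $\|(e,e')\|_k$ small, where $k\ge1$. By monotonicity in $u$ and the implicit function theorem, its last component vanishes exactly on a smooth graph $u=u(x)$, with $\|u\|_k$ small.

Its zeros thus correspond to those of the reduced map $g(x)+e(x,u(x))$, which is close to $g$ in $\|\cdot\|_k$. If $(e,e')$ vanishes to order $K$ at the origin, then $u(0)=0$ and $e(x,u(x))$ also vanishes to order $K$. Finally, adding $d(x)$ to the first $m$ components adds $d$ to the reduced map. The three claims follow. ∎

## D Proof of Proposition 3

### D.1 Stability at order $N$

Suppose that smooth maps $g_l=(u_l,v_l)$ without zeros satisfy $\eta_l=\|g_l-g\|_N\to0$. By Sard's theorem, after adding a small constant we may assume that $u_l$ and $\nabla u_l$ have no common zero.

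*Heights.* Each $g_l$ has a continuous argument on the box. At a point where $u_l\ne0$, define the *height* as the integer nearest to this argument divided by $\pi$. It is constant along any path on which $u_l\ne0$. For $o\in\{\pm1\}^N$, let $k_l(o)$ be the height at $o/2$.

Suppose that $o$ and $o'$ differ in one coordinate, and put $c=(o+o')/2$. On the segment from $o/2$ to $o'/2$, the function $P$ vanishes only at $c/2$, where $b=\ell(c)$. Hence, for large $l$,
$$k_l(o')-k_l(o)=P(o)\,\ell(c).$$
If $s\in\Sigma$ and exactly $\nu\le2$ of the products $s_ic_i$ are negative, then $\ell(c)=(-1)^\nu$, because the other elements of $\Sigma$ are too far from $s$. Writing $d_H$ for the Hamming distance, we obtain
$$k_l(o)=k_l(s)+d_H(o,s)\qquad\text{when } s\in\Sigma \text{ and } d_H(o,s)\le3.\tag{4}$$

*Rescaling.* Let $x^l$ minimise the positive function
$$\sigma_l(x)=\max_{|\alpha|<N}|\partial^\alpha u_l(x)|^{1/(N-|\alpha|)}$$
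on the box, and put $\rho_l=\sigma_l(x^l)$. Then $\rho_l\le\sigma_l(0)\to0$. Every coordinate function is a derivative of $P$ of order $N-1$, so $x^l\to0$. Define
$$U_l(y)=\rho_l^{-N}u_l(x^l+\rho_ly).$$
The derivatives of $U_l-P$ of order less than $N$ are bounded by 1 at the origin. Those of order $N$ are bounded by $\eta_l$ everywhere. Taylor's formula gives
$$|U_l(y)-P(y)|\le C\big(|y|^{N-1}+\eta_l|y|^N\big)\qquad(|y|\ge1)\tag{5}$$
on the domain of $U_l$. It also shows that a subsequence converges, locally in $C^N$, to a polynomial $U=P+q$ with $\deg q<N$.

By minimality of $x^l$, we have $\max_{|\alpha|<N}|\partial^\alpha U(y)|\ge1$ for every $y$. So $U$ is not a translate of $P$. Let $q_d\ne0$ be the homogeneous part of $q$ of highest degree $d$.

*A sign condition.* Let $o$ and $o'$ differ exactly in coordinates $i$ and $j$, and suppose that their heights differ for all large $l$. We claim that
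$$P(o)\,q_d(a)\le0\tag{6}$$
whenever $a_i=a_j=0$ and the other coordinates of $a$ have the strict signs of $o$.

Suppose not, and let $\Gamma$ be the polygonal path from $o$ through $a$ to $o'$. On $\Gamma$ we have $P(o)P\ge0$, with equality only at $a$. Also,
$$\tau^{-N}U(\tau y)=P(y)+\tau^{d-N}\big(q_d(y)+O(1/\tau)\big).$$
For large $\tau$, the second term has the sign of $P(o)$ near $a$, and the first term dominates on the rest of $\Gamma$. Fix such a $\tau$. For large $l$, $U_l$ has no zero on $\tau\Gamma$.

If $\tau$ and $l$ are large enough, (5) also shows that $U_l(\lambda o)$ and $U_l(\lambda o')$ are nonzero for $\tau\le\lambda\le1/(2\rho_l)$. So $u_l\ne0$ along a path from $x^l+o/2$ to $x^l+o'/2$. Since $x^l\to0$, this path extends to one from $o/2$ to $o'/2$. The two heights are then equal, a contradiction. This proves (6).

*Rigidity.* Fix $i\ne j$, put $L=\{y_i=y_j=0\}$, and let $s\in\Sigma$. By (4) and (6) with $o=s$, we have $q_d\le0$ on the orthant of $L$ with signs $s$. For $k\ne i,j$, take instead for $o$ the vector $s$ with coordinate $k$ reversed. This gives $q_d\ge0$ on the adjacent orthant.

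So $q_d|_L$ vanishes on an open subset of each hyperplane $\{y_k=0\}$ of $L$, and
$$q_d|_L=\mu(y)\prod_{k\ne i,j}y_k,$$
where $\mu$ is a constant or a linear form. Moreover, $s_is_j\,\mu\le0$ on the orthant with signs $s$, for every $s\in\Sigma$. If $\mu$ is constant, it is zero because $s_is_j$ takes both signs. If $\mu$ is linear, comparing $s$ with $-s$ shows that it is zero.

Thus $q_d$ vanishes on every such $L$, so each of its monomials involves at least $N-1$ variables. This forces $d=N-1$ and $q_d=\sum_iv_i\,\partial_iP$ for some vector $v$.

Now $U(\cdot-v)=P+q'$, with $q'\ne0$ and $\deg q'\le N-2$. The sign condition and the argument just given apply equally to $q'$: use the centres $x^l-\rho_lv$ and a larger constant in (5). They force $\deg q'=N-1$, a contradiction. Hence $g$ is $N$-stable.

### D.2 Removal at order $r$

We choose small positive parameters $\delta,\varepsilon,\eta,\eta'$, in this order.

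*Flattening.* Put
$$\omega(x)=\prod_{|I|=r+1}\Big(1-\prod_{i\in I}\beta(x_i/\delta)\Big).$$
On the support of $1-\omega$, at least $r+1$ coordinates are at most $2\delta$ in absolute value. There $\partial^\alpha P=O(\delta^{r+1-|\alpha|})$ for $|\alpha|\le r$, while $\partial^\alpha\omega=O(\delta^{-|\alpha|})$. Hence $\|\omega P-P\|_r=O(\delta)$.

For $s\in\Sigma$, let $C_s$ be the closed subset of the box on which at most three of the $s_ix_i$ are negative. A point lying in two of these sets has at least $N/2-6\ge r+1$ zero coordinates, so it is outside the support of $\omega$. We can therefore choose a smooth partition of unity $(\chi_s)$ with $\chi_s=1$ on $C_s\cap\operatorname{supp}\omega$.

*Separating the sheets.* With all arguments taken in $(0,\pi)$, define on the box
$$P_s=\operatorname{Re}\prod_j(s_jx_j+\mathrm i\varepsilon),\qquad \theta_s=\sum_j\arg(s_jx_j+\mathrm i\varepsilon),\qquad D_s=\{\pi\le\theta_s\le2\pi\}.$$
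On $D_s$, at most three of the $s_jx_j$ are nonpositive. Hence $D_s\subseteq C_s$, and the compact sets $D_s$ are pairwise disjoint. Choose a smooth function $\psi$ equal to $P_s$ on each $D_s$, and put
$$u=\omega\sum_s\chi_sP_s+\eta\psi.$$
Since $P_s\to P$ with all derivatives as $\varepsilon\to0$, the norm $\|u-P\|_r$ can be made arbitrarily small.

On $D_s$ we have $u=(\omega+\eta)P_s$, which vanishes only where $\theta_s=3\pi/2$. So the zero set of $u$ splits into two disjoint compact sets: $Z_-$, inside $\bigcup_sD_s$, and $Z_+$, outside it.

*The second component.* Consider the support of the bump indexed by $c$, where $c_j=0$. There $\omega=1$. If $\nu$ is the number of negative products $s_ic_i$, then on this support
$$\theta_s=\nu\pi+\arg(s_jx_j+\mathrm i\varepsilon)+O(\varepsilon).$$
If the support meets $Z_-$, then $\theta_s=3\pi/2$ at one of its points for some $s$. This forces $\nu=1$, so $\ell(c)=-1$.

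Conversely, suppose that $\ell(c)=-1$, and take $s$ with $\nu=1$. The support lies in $C_s$, so $u=P_s+\eta\psi$ there. At its points outside $D_s$, the angle $\theta_s$ is within $O(\varepsilon)$ of $\pi$ or $2\pi$, so $|P_s|\ge\varepsilon^N/2$. For small $\eta$, the support therefore misses $Z_+$.

We have shown that $\pm b\ge0$ on $Z_\pm$. Take a smooth $\psi'$ equal to $\pm1$ on $Z_\pm$. Then $(u,\,b+\eta'\psi')$ has no zero and is arbitrarily close to $g$ in $\|\cdot\|_r$. ∎

## E Proof of Proposition 4

Put $T=[-1,1]^n$ and $H(t,y)=\prod_{k=0}^n(y-\rho s_k)$.

For $t\ne0$, the function $W$ vanishes exactly where $t_j=0$ and $y=\rho y_j$ for some $j$. At such a point, the $j$-th term of $h$ vanishes. For $i\ne j$, the product in the $i$-th term is $H/((y-\rho s_{i-1})(y-\rho s_i))$, whose denominator is positive. Hence
$$hH>0\qquad\text{when } t\ne0,\ t_j=0,\ y=\rho y_j.\tag{7}$$
Since also $W(0,y)=(-y)^n$, the origin is the only zero of $g$.

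### E.1 Removal at order $r-1$

By (7), the segment from $(h,W)$ to $(H,W)$ has no zero off the origin. Next replace $\rho$ by $\rho+\kappa$ in $H$ and $W$, for $0\le\kappa\le1$. For $\kappa>0$, the resulting map has no zero anywhere. So the restriction of $g$ to a small sphere about the origin is null-homotopic in $\mathbb R^3\setminus\{0\}$.

Write $x=(t,y)$. By (2), $g$ vanishes to order $r$ at 0. By the Łojasiewicz inequality, $|g(x)|\ge c|x|^K$ on the box, for some $c>0$ and some integer $K\ge r$.

Let $g'$ be close to $g$ in $\|\cdot\|_K$, with the same derivatives of order less than $K$ at 0. Then $|g'-g|<|g|$ off the origin. So $g'$ also has 0 as its only zero, vanishes there to order $r$, and is null-homotopic on small spheres.

An isolated zero around which a smooth map is null-homotopic can be removed by a smooth modification inside any small ball [11, Theorem 3.6 and Corollary 3.7]. So, for small $\delta$, there is a smooth map $G$ without zeros that equals $g'$ for $|x|\ge\delta$. For $\eta>0$, the map
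$$\big(1-\beta(|x|/\delta)\big)g'+\eta G=\big(1-\beta(|x|/\delta)+\eta\big)G$$
has no zero. Its distance to $g'$ in $\|\cdot\|_{r-1}$ is at most $O(\delta)+\eta\|G\|_{r-1}$. Choosing $\delta$ and then $\eta$ small proves that $g$ is $(r-1,K)$-removable.

### E.2 Stability at order $r$

*An invariant of functions with at most $r$ zeros.* Put $I_j=[(j-1)/n,\,j/n]$ for $1\le j\le n$. For $a\ge0$, define
$$\Phi_j(a)=n\cdot\operatorname{length}\big([0,a]\cap(I_j+\mathbb Z)\big).$$
This induces a continuous map $\Phi:\mathbb R/\mathbb Z\to(\mathbb R/\mathbb Z)^n$, whose $j$-th coordinate is zero outside the interior of $I_j$. Let $\mathbf c=(\frac12,\dots,\frac12)$.

Let $X$ be a compact metric space. Call a pair $(u,\theta)$ *admissible over $X$* if:

- $u:X\times[-1,1]\to\mathbb R$ is continuous, and each $u(t,\cdot)$ has at most $r$ zeros, none at $\pm1$;
- $\theta:\{u=0\}\to\mathbb R/\mathbb Z$ is continuous.

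At a zero $y$ of $u(t,\cdot)$, let $\epsilon(t,y)\in\{0,\pm1\}$ be half the jump in the sign of $u(t,\cdot)$. Put
$$\nu(t)=\sum_{y:\,u(t,y)=0}\epsilon(t,y)\,\Phi(\theta(t,y))\ \in(\mathbb R/\mathbb Z)^n.$$

The map $\nu$ is continuous. Indeed, for $t$ near $t_0$, the at most $r$ zeros of $u(t,\cdot)$ cluster near those of $u(t_0,\cdot)$. The signs in each cluster add up to the sign of the limiting zero, and the values of $\theta$ converge.

The map $\nu$ also avoids $\mathbf c$. Since $r<n$, the interior of some $I_j$ contains none of the values $\theta(t,y)$, and then $\nu_j(t)=0$.

Suppose now that $(\tilde h,\tilde W)$ has no zero and is close to $g$ in $\|\cdot\|_r$. We have $\partial_y^rh=r!$ and $h(t,\pm1)>0$. By Rolle's theorem, $(\tilde h,\arg\tilde W/2\pi)$ is admissible over $T$. Over $\partial T$, the segment joining $(\tilde h,\tilde W)$ to $g$ has no zero and gives an admissible homotopy. Therefore:

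$(*)$ *The map $\nu$ of the pair $(h,\arg W/2\pi)$ over $\partial T$ is null-homotopic in $(\mathbb R/\mathbb Z)^n\setminus\{\mathbf c\}$.*

We show that $(*)$ is false.

*Simplifying the angles.* By (7) and compactness, there is a $\delta\in(0,1)$ such that $hH>0$ whenever $t\in\partial T$, $|t_j|\le\delta$ and $y=\rho y_j$. Let $\gamma(\tau)$ equal 1 for $\tau\le-\delta$, equal 0 for $\tau\ge\delta$, and be affine in between.

Remove the slit $\{v=0,\ |\tau|\le\delta\}$ from the $(v,\tau)$-plane. On the complement, $\arg(v+\mathrm i\tau)/2\pi$ and $\gamma(\tau)\mathbf 1_{v<0}$ are continuous maps to $\mathbb R/\mathbb Z$. Both have degree one around the slit, so they are homotopic.

Apply this to each factor of $W$. On the zero set of $h$ over $\partial T$, it deforms $\arg W/2\pi$ into
$$\theta(t,y)=\sum_{j=1}^n\gamma(t_j)\,\mathbf 1_{y>\rho y_j}.$$
For fixed $t\in\partial T$, the points $\rho y_j$ with $|t_j|\le\delta$ cut $[-1,1]$ into intervals on which $\theta$ is constant modulo 1. The functions $h$ and $H$ have the same signs at all endpoints of these intervals. So $\nu(t)$ can be computed from the zeros $\rho s_k$ of $H$.

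Put $a_0=0$ and $a_k=\gamma(t_1)+\dots+\gamma(t_k)$. The zero $\rho s_k$ has sign $(-1)^{n-k}$ and angle $a_k$. Since $n$ is odd, $\nu$ is the reduction modulo $\mathbb Z^n$ of
$$V(t)=\sum_{k\text{ odd}}\big(\Phi(a_k)-\Phi(a_{k-1})\big)\in\mathbb R^n.$$
This formula defines $V$ on all of $T$. Lifting the homotopy in $(*)$ shows that $V$ has degree zero at $\mathbf c$.

*Computing the degree.* The coordinate $V_j$ is the average, over $I_j$, of the multiplicity with which the arcs $[a_{k-1},a_k]$, $k$ odd, cover the circle.

Suppose that $V(t)=\mathbf c$. The interior of each $I_j$ must contain one of $a_1,\dots,a_n$ modulo 1. It therefore contains exactly one, which must be its midpoint $m_j$. In particular, every $\gamma(t_k)$ lies in $(0,1)$.

On the two halves of $I_j$, the multiplicities are consecutive integers with average $\frac12$, so they are 0 and 1. The arcs therefore do not overlap. The first is $[0,m_1]$, and the others are
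$$[m_2,m_3],\ [m_4,m_5],\ \dots,\ [m_{n-1},m_n]$$
in some order. Conversely, each of the $(r/2)!$ orders determines exactly one solution of $V(t)=\mathbf c$.

Near these solutions, $t\mapsto(a_1,\dots,a_n)$ is one and the same invertible affine map. If $a_k\equiv m_{\pi(k)}$ modulo 1, then
$$\frac{\partial V_j}{\partial a_k}=(-1)^{n-k}\,n\,\mathbf 1_{j=\pi(k)}.$$
The permutation $\pi$ moves whole pairs, so it is even. All the solutions thus have the same local degree, and $V$ has degree $\pm(r/2)!\ne0$ at $\mathbf c$. This contradicts $(*)$, so $g$ is $r$-stable. ∎
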